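# A Short Proof of the $f$-Differential Privacy Bound for Shuffling via Signed Clones

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling amplifies the privacy of locally private messages. Wang, Su, Ye, Shokri and Su (2023) quantified this effect by a closed-form trade-off function. Their proof combines inequalities for mixture distributions with a reduction of Feldman, McMillan and Talwar, whose general form was withdrawn in an erratum and left as a conjecture. This paper gives a short, self-contained proof of the bound for every $\epsilon_0$-differentially private local randomizer. Instead of simulating the two output distributions, we simulate one linear combination of them at a time, and the term that obstructs the earlier reduction cancels. The only result used without proof is the Neyman–Pearson lemma on a finite set. The same argument proves the conjectured reduction, including for adaptively chosen randomizers.

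## 1 Introduction

Differential privacy (DP, [5]) limits what the output of an algorithm reveals about any one record. In the shuffle model [3, 6], each of $n$ users applies an $\epsilon_0$-DP randomizer to their record, and the messages are released in random order. One user's message is then hidden among the others, so the released list can be much more private than $\epsilon_0$ suggests.

The framework of $f$-DP [4] measures this gain by the errors of tests between neighboring datasets. The main theorem of Wang, Su, Ye, Shokri and Su [14, Theorem 4.2] is an explicit $f$-DP guarantee for shuffling, stated for all $n$, all $\epsilon_0$ and all local randomizers. Its proof has two parts.

- **Reduction to binomial counts.** The two output distributions are compared with a fixed pair $(P,Q)$ of distributions on counts. This step is quoted from Feldman, McMillan and Talwar [8, Theorem 3.1]. Their erratum reports an error in its proof, recovers it for a restricted class of randomizers, and conjectures the general case. Su, Cheng and Wang [12] describe the difficulty as unsolved. Both they and Takagi and Liew [13] note that it also affects the variation-ratio analysis of [15].
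- **Analysis of the counts.** The trade-off function of $(P,Q)$ is bounded using joint concavity, the advanced joint convexity of [1], and convex duality.

Other known arguments prove different bounds. The original clone reduction [7] holds for every randomizer, but has clone probability $e^{-\epsilon_0}$ where the theorem needs $2/(e^{\epsilon_0}+1)$. The privacy blanket [2, 12, 13] gives a bound that depends on the randomizer and is then estimated numerically, asymptotically or by concentration. Shvets [11, Appendix D] obtains an envelope for homogeneous datasets and shows that it does not extend to arbitrary neighbors. We know of no earlier complete proof of the theorem in its stated generality.

**Our contributions.** We replace both parts by elementary arguments. For the first, we split the signed measure $\mu-\gamma\mu'$ into its positive and negative parts, where $\mu,\mu'$ are the two possible message distributions of the changed user. For the second, we observe that the error pair of any test is the midpoint of two points that already satisfy the bound. The whole proof is in Appendices A and B. Section 5 gives an extension that the main theorem does not need.

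Several ingredients are borrowed. Splitting the other users' messages into a common part and a leftover, and assigning leftovers to random users, comes from [2, 7]. The difference $\mu-\gamma\mu'$ also underlies the analysis in [2]. Cloning only the parts where $\mu$ and $\mu'$ differ is the idea of [8], and the calculation of the knots is that of [14]. The new steps in the reduction are to let the clones depend on $\gamma$ and to pad them with a blank symbol that cancels.

## 2 Preliminaries on trade-off functions

A test between distributions $P$ and $Q$ is a measurable function $\phi$ with values in $[0,1]$. Its *error pair* is $(\alpha_\phi,\beta_\phi)=(\mathbb E_P\phi,\ 1-\mathbb E_Q\phi)$, and the trade-off function is
$$T(P,Q)(\alpha)=\inf\{\beta_\phi:\alpha_\phi\le\alpha\},\qquad 0\le\alpha\le1 .$$
A mechanism is $f$-DP if its output distributions on any two datasets that differ in one record have trade-off function at least $f$.

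We use the Neyman–Pearson lemma [10] in the following form. On a finite set, $T(P,Q)$ is convex, nonincreasing and piecewise linear. Its graph joins the error pairs of the tests $\mathbf 1\{P/Q\le t\}$ for $t\in[0,\infty]$, and its slopes are values of $-Q/P$.

Write $\mathrm{Id}(x)=1-x$ and $f^{-1}(u)=\inf\{x\in[0,1]:f(x)\le u\}$. The symmetrization of $f$ is $\mathcal C(f)=\min\{f,f^{-1}\}^{**}$, where $*$ denotes convex conjugation. We only need that $\mathcal C(f)$ is convex and is at most $\min\{f,f^{-1}\}$.

## 3 Signed clones of a local randomizer

Let $\mathcal A_0$ be an $\epsilon_0$-DP randomizer with values in an arbitrary measurable space $\mathcal Y$. That is, $\mathbb P[\mathcal A_0(z)\in S]\le e^{\epsilon_0}\,\mathbb P[\mathcal A_0(z')\in S]$ for all records $z,z'$ and events $S$. If $\epsilon_0=0$, the messages do not depend on the data and privacy is perfect. We therefore assume $\epsilon_0>0$ and put
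$$\lambda=e^{\epsilon_0},\qquad w=\frac1{\lambda+1}.$$

Since the messages will be shuffled, we may take the neighboring datasets to be $(z_1,z_2,\dots,z_n)$ and $(z_1',z_2,\dots,z_n)$. Let $\mu$, $\mu'$ and $\nu_j$ be the distributions of $\mathcal A_0(z_1)$, $\mathcal A_0(z_1')$ and $\mathcal A_0(z_j)$, for $2\le j\le n$. Add to $\mathcal Y$ a new symbol $\bot$, the *blank*, to which these distributions give no mass.

**Lemma 3.1 (Signed clones).** *Let $\gamma\in[1/\lambda,\lambda]$, $a=w(\lambda-\gamma)$ and $b=w(\gamma\lambda-1)$. There are probability distributions $U,V$ on $\mathcal Y\cup\{\bot\}$ such that*

*(i) $\mu-\gamma\mu'=aU-bV$;*

*(ii) $wU+wV\le\nu_j$ on $\mathcal Y$, for every $j\ge2$.*

The idea is to take for $aU$ and $bV$ the positive and negative parts of $\mu-\gamma\mu'$. Their masses may fall short of $a$ and $b$, but they do so by the same amount. We put the missing mass on the blank, where it cancels in (i) and does not affect (ii).

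## 4 Privacy analysis of shuffling

### 4.1 The privacy guarantee

The shuffled mechanism applies $\mathcal A_0$ independently to the $n$ records and releases the messages in uniformly random order. Let $M$ and $M'$ be its output distributions on the two datasets.

Draw $C\sim\mathrm{Binom}(n-1,2w)$ and then $A\sim\mathrm{Binom}(C,1/2)$. Let $P_0$ and $Q_0$ be the distributions of $(A+1,C-A)$ and $(A,C-A+1)$, and set
$$P=(1-w)P_0+wQ_0,\qquad Q=wP_0+(1-w)Q_0 .$$

**Proposition 4.1.** *For every $\epsilon_0$-DP local randomizer, $T(M,M')\ge T(P,Q)$.*

The point is that $P-\gamma Q=aP_0-bQ_0$, with the coefficients of Lemma 3.1. This leads to a randomized map, depending on $\gamma$, that sends $P-\gamma Q$ to $M-\gamma M'$. Each $\gamma$ accounts for one supporting line of $T(P,Q)$.

To state the main theorem, let $w_i^0=\mathbb P[C=i]$ and let $F_i$ be the distribution function of $\mathrm{Binom}(i,1/2)$. Let $F_i^{-1}$ be the inverse of its restriction to $\{-1,0,\dots,i\}$. For $t\in[0,\infty]$, put
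$$\alpha_i(t)=F_i\Big(i-\frac{i+1}{t+1}\Big),\qquad \alpha(t)=\sum_{i=0}^{n-1}w_i^0\,\alpha_i(t).$$

**Theorem 4.2 (stated in [14]).** *Let $f_{\mathrm{Shuffle}}$ be the piecewise linear function with knots $\alpha(t)$ and values*
$$f_{\mathrm{Shuffle}}(\alpha(t))=2w\,\mathrm{Id}(\alpha(t))+(1-2w)\sum_{i=0}^{n-1}w_i^0\Big\{1-F_i\big[F_i^{-1}(\alpha_i(t))+1\big]\Big\}.$$
*For every $n\ge1$ and every $\epsilon_0$-DP local randomizer, the shuffled mechanism is $\mathcal C(f_{\mathrm{Shuffle}})$-DP.*

**Remark.** There is no condition relating $n$ and $\epsilon_0$, and none on the message space. The value $t=\infty$ supplies the endpoint $(1,0)$.

### 4.2 Comparison with the earlier proof

| Step | Proof in [14], with the results it quotes | This paper |
|---|---|---|
| Decomposing the randomizer | Reduction to extremal randomizers [16], then a three-component mixture [8, Corollary 3.4] | Positive and negative parts of $\mu-\gamma\mu'$ |
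| Passing to counts | One map that must reproduce both $M$ and $M'$ [8, Lemma 3.5]; the proof has an error in the general case | One linear identity, equation (1) |
| Bounding $T(P,Q)$ | Advanced joint convexity [1], joint convexity, conjugation, and the symmetrization result [4, Proposition F.2] | One midpoint identity, equation (2) |
| Computing the knots | Joint concavity and the Neyman–Pearson lemma | The Neyman–Pearson lemma |

In [8], the changed user has a leftover component of their own, and the simulation fails because it is mixed with the leftovers of the other users (see [12, Section 3.3]). Lemma 3.1(i) has no such component.

## 5 Privacy analysis of adaptive randomizers

The conjecture in [8] concerns a more general mechanism. It draws a uniform permutation $\pi$ and releases $y_m\sim\mathcal A_m(y_1,\dots,y_{m-1};z_{\pi(m)})$ for $m=1,\dots,n$. Each $\mathcal A_m$ is $\epsilon_0$-DP in the record for every value of the earlier messages. Here we take the message spaces to be standard Borel.

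**Proposition 5.1.** *The output distributions $M,M'$ of this mechanism on neighboring datasets satisfy $T(M,M')\ge T(P,Q)$. Hence the guarantee of Theorem 4.2 holds for it as well.*

The proof carries over because $a$, $b$ and $w$ do not depend on the randomizer.

**Remark.** Blackwell's theorem [4, Theorem 2.10] states that $T(M,M')\ge T(P,Q)$ if and only if a single randomized map sends $P$ to $M$ and $Q$ to $M'$. Thus $D(M\|M')\le D(P\|Q)$ for every divergence $D$ that satisfies the data processing inequality. This is Theorem 3.1 of [8] as originally stated.

## 6 Discussion

A trade-off function can be bounded one supporting line at a time, with a different simulation for each line. For shuffling, this freedom shortens the proof and removes the restriction on the randomizer. The resulting bound uses only $n$ and $\epsilon_0$, so for a particular randomizer the blanket computations of [12, 13] can be sharper. It would be useful to know whether the same cancellation helps with approximately private randomizers.

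## A Technical details of Section 3

*Proof of Lemma 3.1.* Let $p,q,r_j$ be the densities of $\mu,\mu',\nu_j$ with respect to $\mu+\mu'+\sum_j\nu_j$. Almost everywhere, each of them is at most $\lambda$ times any other. Put $s=p-\gamma q$ and $s_\pm=\max\{\pm s,0\}$. Expanding the right side shows that
$$s=a\,\frac{\lambda p-q}{\lambda-1}-b\,\frac{\lambda q-p}{\lambda-1}.$$
Both fractions are probability densities (they are the components in the randomized-response decomposition of [9]), and $a,b\ge0$. Hence $\int s_+\le a$. Since $\int s=1-\gamma=a-b$, we have
$$c:=a-\int s_+=b-\int s_-\ \ge\ 0 .$$
Identifying densities with measures on $\mathcal Y$, define $U$ and $V$ by
$$aU=s_++c\,\delta_\bot,\qquad bV=s_-+c\,\delta_\bot .$$
The right sides have masses $a$ and $b$. If one of these is zero, take the corresponding distribution to be $\delta_\bot$. Subtracting gives (i).

For (ii), note that
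$$ws\le w(1-\gamma/\lambda)\,p\le a\,r_j,\qquad -ws\le w(\gamma-1/\lambda)\,q\le b\,r_j .$$
So on $\mathcal Y$ each of $wU$ and $wV$ is at most $\nu_j$. There they are carried by the disjoint sets $\{s>0\}$ and $\{s<0\}$, so their sum is also at most $\nu_j$. ∎

## B Technical details of Section 4

### B.1 Proof of Proposition 4.1

Fix $\gamma\in[1/\lambda,\lambda]$, take $U,V$ from Lemma 3.1, and put
$$W=wU+wV+(1-2w)\delta_\bot .$$
By (ii), $\nu_j=W|_{\mathcal Y}+W(\{\bot\})\,L_j$ for some probability distribution $L_j$ on $\mathcal Y$. In other words, user $j\ge2$ can produce their message by drawing from $W$ and replacing a blank with a draw from $L_j$.

For a distribution $\tau$ on $\mathcal Y\cup\{\bot\}$, let $\Lambda(\tau)$ be the output distribution of the following procedure.

1. Independently draw user 1's message from $\tau$ and every other message from $W$. Shuffle the messages.
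2. For each blank in turn, choose $j$ uniformly among the indices in $\{2,\dots,n\}$ not yet chosen, and replace the blank with a draw from $L_j$. If no index remains, use a fixed element of $\mathcal Y$.

The procedure applies a Markov kernel to user 1's message, so $\Lambda$ extends linearly to signed measures. We evaluate it at $\mu,\mu'$ and at $U,V$.

First, $\Lambda(\mu)=M$ and $\Lambda(\mu')=M'$. In these cases user 1 never sends a blank, and users $2,\dots,n$ are exchangeable in Step 1. Given the shuffled list, the true owners of the blanks therefore form a uniformly random sequence of distinct elements of $\{2,\dots,n\}$. So Step 2 has the same distribution as letting each owner fill their own blank, which is the shuffled mechanism.

Second, let $K$ be the randomized map that, on input $(k,l)$, draws $k$ messages from $U$ and $l$ from $V$, adds $n-k-l$ blanks, shuffles, and applies Step 2. In Step 1, the numbers of users $j\ge2$ who select the components $U$ and $V$ of $W$ are distributed as $(A,C-A)$. Hence $\Lambda(U)=K(P_0)$ and $\Lambda(V)=K(Q_0)$.

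By (i) and linearity,
$$M-\gamma M'=\Lambda(aU-bV)=K(aP_0-bQ_0)=K(P-\gamma Q).\tag{1}$$

Now let $\phi$ be a test between $M$ and $M'$ with error pair $(\alpha,\beta)$. Applying $K$ and then $\phi$ gives a test $\psi$ between $P$ and $Q$. Integrating $\phi$ against (1) yields
$$\alpha+\gamma\beta=\alpha_\psi+\gamma\beta_\psi\ \ge\ \min_{0\le x\le1}\{x+\gamma\,T(P,Q)(x)\}.$$
The inequality between the outer terms holds for every $\gamma\in[1/\lambda,\lambda]$. Since $1/\lambda\le Q/P\le\lambda$, we can choose $\gamma$ so that $-1/\gamma$ is the slope of a linear piece of $T(P,Q)$ containing $\alpha$. By convexity the minimum is then attained at $x=\alpha$, so $\beta\ge T(P,Q)(\alpha)$. As $T(P,Q)$ is nonincreasing, the proposition follows. ∎

### B.2 Proof of Theorem 4.2

Put $f_0=T(P_0,Q_0)$ and $f=2w\,\mathrm{Id}+(1-2w)f_0$. By Proposition 4.1, it suffices to show that $T(P,Q)\ge\mathcal C(f)$ and that $f=f_{\mathrm{Shuffle}}$.

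*The inequality.* Let a test $\phi(k,l)$ have error pair $(x,y)$ between $P_0$ and $Q_0$. Swapping the two counts exchanges $P_0$ and $Q_0$, so the test $1-\phi(l,k)$ has error pair $(y,x)$. Thus $y\ge f_0(x)$ and $x\ge f_0(y)$. The error pair of $\phi$ between $P$ and $Q$ is
$$\begin{aligned}&\big((1-w)x+w(1-y),\ (1-w)y+w(1-x)\big)\\&\qquad=\tfrac12\big(x,\ 2w(1-x)+(1-2w)y\big)+\tfrac12\big(2w(1-y)+(1-2w)x,\ y\big).\end{aligned}\tag{2}$$
The first point on the right lies on or above the graph of $f$. The second has first coordinate at least $f(y)$, so it lies on or above the graph of $f^{-1}$. Both therefore lie on or above the graph of the convex function $\mathcal C(f)$, and so does their midpoint. Every point on the graph of $T(P,Q)$ is an error pair, so $T(P,Q)\ge\mathcal C(f)$.

*The knots.* For $k+l=i+1$, we have $P_0(k,l)=w_i^0\,2^{-i}\binom{i}{k-1}$ and $Q_0(k,l)=w_i^0\,2^{-i}\binom ik$, so $P_0/Q_0=k/l$. The graph of $f_0$ thus joins the error pairs of the tests $\mathbf 1\{k/l\le t\}$. Given $C=i$, such a test rejects under $P_0$ exactly when $A\le i-\frac{i+1}{t+1}$, and under $Q_0$ exactly when $A\le i+1-\frac{i+1}{t+1}$. Its type I error is therefore $\alpha(t)$, and its type II error is
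$$\sum_{i=0}^{n-1}w_i^0\Big\{1-F_i\Big(i+1-\frac{i+1}{t+1}\Big)\Big\}=\sum_{i=0}^{n-1}w_i^0\Big\{1-F_i\big[F_i^{-1}(\alpha_i(t))+1\big]\Big\},$$
because $F_i^{-1}(\alpha_i(t))=\lfloor i-\frac{i+1}{t+1}\rfloor$. Hence $f=f_{\mathrm{Shuffle}}$. ∎

## C Technical details of Section 5

*Proof of Proposition 5.1.* Fix $\gamma\in[1/\lambda,\lambda]$. For each history $h=(y_1,\dots,y_{m-1})$, apply the constructions above to $\mathcal A_m(h;\cdot)$. This gives $\mu_h,\mu'_h,U_h,V_h,W_h$ and $L_{j,h}$, with the same $a$ and $b$ for every $h$. On standard Borel spaces the densities can be chosen jointly measurable, so these distributions depend measurably on $h$.

For a family $\tau=(\tau_h)$, define $\Lambda(\tau)$ sequentially. Choose a uniform position $I$ for user 1. At time $m$, draw from $\tau_h$ if $m=I$ and from $W_h$ otherwise. Fill a blank immediately as in Step 2, using $L_{j,h}$. Given $I$, this is a composition of kernels in which $\tau$ occurs exactly once, so $\Lambda$ is linear in $\tau$.

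To see that $\Lambda(\mu)=M$, run the real mechanism with each user $j\ge2$ drawing from $W_h$ and filling their own blank. Reveal $I$ at the start, and reveal any other user's identity only when that user draws a blank. At each stage, the likelihood of what has been observed does not depend on how the unrevealed users are assigned to the remaining positions, past or future. That assignment is thus conditionally uniform. So the owner of the next blank is uniform among the unrevealed users, as in Step 2. Likewise $\Lambda(\mu')=M'$.

The weights $(w,w,1-2w)$ of $W_h$ do not depend on $h$, so the component labels $U,V,\bot$ of all positions can be chosen in advance. Under $\Lambda(U)$ and $\Lambda(V)$, the label sequence is exchangeable, and the numbers of labels $U$ and $V$ have joint distribution $P_0$ and $Q_0$, respectively. Let $K$ arrange labels with the given counts in uniformly random order and then generate the messages sequentially, filling blanks as above. Then $\Lambda(U)=K(P_0)$ and $\Lambda(V)=K(Q_0)$. Equation (1) follows, and the rest of Appendix B applies unchanged. ∎
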